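# The dynamical Lie algebra decides when quantum training data admit small coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset selection replaces a large training set by a small weighted subset. We determine how small this subset can be for quantum neural networks (QNNs) that learn to map input states to output states, as in quantum compiling and the learning of dynamics. Consider a Pauli-generated ansatz whose dynamical Lie algebra has dimension $D$ and rank $r\ge\sqrt D/2$. We prove that every dataset has a coreset of $O(D\epsilon^{-2}\log^4(D/\epsilon))$ examples that preserves the loss of every circuit within a factor $1\pm\epsilon$. The bound does not depend on the number of examples, the circuit depth or the dimension of the Hilbert space. Conversely, some dataset requires $\Omega(\min\{r/\epsilon^2,r^2\})$ examples. Polynomial-size coresets therefore exist exactly when the Lie algebra has polynomial dimension. A circuit that fits a coreset of $N$ samples has true risk $\tilde O(D/N)$, while learning from $k$ random examples incurs risk $\Omega(r/k)$ in the worst case. The upper bound follows from a sparsification theorem for arbitrary compact groups of orthogonal maps, proved by scoring each example by the error of an optimal Gaussian denoiser.

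## 1 Introduction

QNNs and quantum kernels are the two most studied models of quantum machine learning (QML). Both are expensive to train on large datasets. A QNN runs separate circuits for each example and each parameter in every full gradient step, and a quantum kernel runs a circuit for each pair of examples.

Huang, Wang, Du and Yuan [1] proposed to lower this cost by training on a coreset. They defined a coreset through relative error and asked whether it can generalize better than a random subset of equal size. Their construction covers the data by $k$ balls, and their bounds contain an additive term proportional to the covering radius. This radius decays slowly for high-dimensional features, and it does not decay at all for pairwise orthogonal quantum states. In their compiling experiment, the selected subset performed about as well as a random one.

General sparsification theorems do give relative error. However, they treat the loss as a quadratic form on the linear span of the circuits. That span has dimension $4^n$ even for one layer of single-qubit gates on $n$ qubits. This leaves a basic question: *which quantum models admit small relative-error coresets for every dataset, and what determines their size?*

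We answer this question for tasks whose labels are quantum states. The governing object is the dynamical Lie algebra (DLA) of the ansatz. For a Pauli-generated ansatz with DLA of dimension $D$ and rank $r$, the worst-case coreset size $\kappa$ satisfies

$$
\Omega\big(\min\{r/\epsilon^2,\,r^2\}\big)\ \le\ \kappa\ \le\ O\big(D\epsilon^{-2}\log^4(D/\epsilon)\big),\qquad r\le D\le 4r^2 .
$$

The inputs and labels are arbitrary, and no circuit needs to fit them. The upper bound extends to every compact group and is attained, up to logarithms, by some representation of each such DLA. The lower bound is attained, up to a logarithm, by universal circuits. We also show that these coresets retain the generalization of the full sample, and we give a selection procedure that calls a trainer only on small subsets.

## 2 Related works

The relevant literature falls into three groups.

**Data selection for QML models.** After Ref. [1], subset selection based on usable information [3] and dataset distillation [4] were proposed and tested numerically. Uniform convergence bounds [2] give an additive error $\tilde O(\sqrt{m/k})$ for $k$ random examples and $m$ trainable gates. Relative error is a stronger requirement, and Section 6 shows that it is not controlled by $m$.

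**Lie-algebraic theory of QNNs.** The DLA governs overparametrization [5] and barren plateaus [6]. The closest work here is by Haug and Kim [7]. They bound the rank of a data-dependent quantum Fisher information matrix by $D$ and use it to estimate how many training states are needed. That rank describes infinitesimal changes of a circuit. Our guarantee holds over the whole group, including distant minima of the nonconvex loss, and allows arbitrary labels.

**Sparsification.** A sum of positive semidefinite forms can be reduced to a number of terms linear in the ambient dimension [8, 9]. Coresets for rigid alignment [10] and sparsifiers for sums of norms [11] also depend on the ambient dimension. For finite abelian groups, code and Cayley graph sparsification [12] has reached the optimal size $O(\epsilon^{-2}\log|G|)$ [13], using the method of Ref. [14] and a symmetry argument. This is the case of our problem in which $G$ is finite and abelian, each example lies in a single character, and labels equal inputs. In that case our bound is larger by logarithmic factors. For nonabelian finite groups, Refs. [15, 16] keep $O(\epsilon^{-2}\log^4|G|)$ generators of a Cayley graph. There the terms are group elements and the queries are vectors. We reverse these roles and allow continuous groups. To our knowledge, no bound in terms of the dimension of a nonabelian Lie group was known.

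Our proofs borrow sensitivity [17], comparison with a best-fitting model [18], repeated random halving [19] and Clarkson's reweighting [22]. The covering argument is a variant of the shift argument behind the dual Sudakov inequality, which is also central to Ref. [11]. The key identity is the I-MMSE formula [20]. The idea of combining such an area theorem with group symmetry comes from coding theory [21].

## 3 Preliminaries

Logarithms are natural unless marked otherwise. The letter $C$ denotes absolute constants, and $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

### 3.1 Learning from quantum data

Let $d=2^n$. A dataset $\mathcal S=\{(\rho_j,\sigma_j)\}_{j=1}^N$ consists of pairs of $n$-qubit density operators. The loss of a circuit $V$ on example $j$ is

$$
l_j(V)=\tfrac12\|V\rho_jV^\dagger-\sigma_j\|_2^2\in[0,1],\tag{1}
$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. For pure states this is the infidelity $1-|\langle\phi_j|V|\psi_j\rangle|^2$, which equals the squared trace distance used for compiling in Refs. [1, 2].

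The empirical risk is $R_e(V)=\frac1N\sum_jl_j(V)$. When the examples are drawn independently from a distribution, the true risk $R(V)$ is the expected loss. Data are *realizable* if some circuit of the model has zero loss.

### 3.2 Coresets

**Definition 1 (Coreset).** Weights $\gamma_1,\dots,\gamma_N\ge0$ form an *$\epsilon$-coreset* of $\mathcal S$ for a set of circuits $\mathcal V$ if $R_c(V)=\frac1N\sum_j\gamma_jl_j(V)$ satisfies

$$
|R_c(V)-R_e(V)|\le\epsilon R_e(V)\qquad\text{for all }V\in\mathcal V .
$$

Its size is the number of nonzero weights. We write $\kappa(\mathcal V,\epsilon)$ for the least size that suffices for every dataset.

This is the relative-error requirement of Ref. [1, Definition 1], imposed on all circuits at once. The *sensitivity* of example $j$ is the supremum of $l_j(V)/\sum_il_i(V)$ over circuits with nonzero total loss. The *total sensitivity* is the sum of these numbers.

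### 3.3 Quantum neural networks and their Lie algebras

Consider an ansatz with gates $e^{-i\theta H_k}$, where the $H_k$ are traceless. Its circuits, at every depth, lie in the closed connected group $G$ generated by these gates. We call the Lie algebra $\mathfrak g$ of $G$ the DLA. Its dimension is $D$, and its rank $r$ is the dimension of a maximal abelian subalgebra. The classification of compact Lie algebras gives $r\le D\le4r^2$.

The group acts by conjugation on the Euclidean space $E$ of Hermitian operators, and we identify it with its image in $O(E)$. For any closed subgroup $G$ of an orthogonal group $O(E)$, define

$$
h(G)=1+\log c_G+D\log(2+D\Delta).\tag{2}
$$

Here $D=\dim G$ and $c_G$ is the number of connected components. The radius $\Delta$ is the least number such that each element of the identity component equals $e^X$ for some $X\in\mathfrak g$ of operator norm at most $\Delta$ on $E$. For a finite group, $h=1+\log|G|$.

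An ansatz is *Pauli-generated* if every $H_k$ is a Pauli string. This includes Pauli rotations interleaved with fixed Clifford gates, such as the variational layers of Ref. [1]. Indeed, the Clifford gates can be moved to the start of the circuit and absorbed into the inputs, which changes the Pauli strings to other Pauli strings.

For such an ansatz, the Lie algebra generated by the $iH_k$ is spanned by Pauli strings. A maximal commuting set $P_1,\dots,P_r$ of these strings spans a maximal abelian subalgebra. Every circuit is therefore conjugate, within the generated group, to $\exp(i\sum_k\theta_kP_k)$ with $|\theta_k|\le\pi$. The generated group is thus already compact, and

$$
\Delta\le2\pi r,\qquad h(G)=O(D\log(2D)).\tag{3}
$$

## 4 Coreset selection for QML models

We first give the upper bound, then the lower bounds, and finally a selection procedure. The proofs are in the Appendix.

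### 4.1 Coresets for compact groups

**Theorem 1 (Coreset size for a compact group).** *Let $E$ be a finite-dimensional Euclidean space, let $G$ be a closed subgroup of $O(E)$, and put $h=h(G)$. For all $a_1,b_1,\dots,a_N,b_N\in E$ and $\epsilon\in(0,1/2]$, there are weights $\gamma_j\ge0$, at most*

$$
C\,h\,\epsilon^{-2}\log^3(h/\epsilon)
$$

*of them nonzero, such that*

$$
\Big|\sum_j(\gamma_j-1)\|ga_j-b_j\|^2\Big|\le\epsilon\sum_j\|ga_j-b_j\|^2\qquad\text{for all }g\in G .
$$

*Moreover, the total sensitivity of these $N$ terms is at most $Ch$.*

Taking $a_j=\rho_j$ and $b_j=\sigma_j$ gives $\kappa(G,\epsilon)=O(D\epsilon^{-2}\log^4(D/\epsilon))$ for every Pauli-generated ansatz.

A net of $G$ alone gives only additive error, because the loss can be arbitrarily small and concentrated on a few examples. We identify those examples through an estimation problem. Apply a Haar-random element of $G$ to all inputs, and add Gaussian noise of variance $1/\beta$ to all outputs. Let $m_j(\beta)$ be the least mean square error with which output $j$ can be recovered from the noisy outputs. The importance of example $j$ is

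$$
\sup_{\beta>0}\ \beta\,m_j(\beta).
$$

It is small when the dataset as a whole determines output $j$ accurately at every noise level.

These scores sum to $O(h)$. Once the group element is located in a small cell, the problem is nearly linear and contributes $O(D)$. By the I-MMSE formula, the extra error from not knowing the cell, integrated over all noise levels, is at most twice the entropy of the cell. The same denoiser also bounds the covering numbers of the loss vectors, which keeps the final size nearly linear in $h$.

### 4.2 Optimality

**Theorem 2 (Lower bounds).** *Let $G$ be the group of an ansatz with $D\ge1$, and let $\epsilon\in(0,1/4]$.*

*(a) We have $\kappa(G,\epsilon)=\Omega(\min\{r/\epsilon^2,r^2\})$.*

*(b) Let $q=\lceil16(D+1)^2/\epsilon\rceil$ and $G_q=\{I_2\otimes V^{\otimes q}:V\in G\}$. Then $\kappa(G_q,\epsilon)=\Omega(\min\{D/\epsilon^2,D^2\})$.*

*Both bounds hold for realizable datasets of pure states.*

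The group $G_q$ has the same Lie algebra as $G$ and radius at most $q\Delta$. For $\epsilon\ge D^{-1/2}$, the dependence $D/\epsilon^2$ in Theorem 1 therefore cannot be improved for any Lie algebra.

Theorem 1, Theorem 2(a) and the inequality $D\le4r^2$ give the following criterion.

**Corollary 1 (Criterion for small coresets).** *Fix $\epsilon\in(0,1/4]$. A family of Pauli-generated ansätze of unrestricted depth has $\epsilon$-coresets of size $\mathrm{poly}(n)$ for all datasets if and only if $D=\mathrm{poly}(n)$.*

For universal circuits, $r=d-1$ and $D=d^2-1$. In this case the rank gives the right answer.

**Theorem 3 (Universal circuits).** *We have $\kappa(SU(d),\epsilon)=O(d\,\epsilon^{-2}\log d)$. Given the matrices $\rho_j,\sigma_j$, such a coreset can be found in randomized time polynomial in $N$ and $d$.*

This is nearly quadratically smaller than the size $O(d^2/\epsilon^2)$ given by Ref. [9].

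### 4.3 Selection with a black-box trainer

The scores behind Theorem 1 are integrals over $G$, and we do not know how to compute them efficiently in general. For training, it is enough to know the bound $S=Ch$ on the total sensitivity. Algorithm 1 finds the important examples by observing where a trained circuit overfits.

**Algorithm 1: QNN training with adaptive coreset selection.**

*Input:* dataset $\mathcal S$, accuracies $\epsilon$ and $\nu$, subset size $k$, number of rounds $T$.

1. Set $w_j=1/N$ for all $j$, and set $B=16S/\epsilon$.
2. Repeat $T$ times:
   1. Put $p_j=(w_j+1/N)/2$ and draw $k$ indices independently from $p$. If $j$ is drawn $n_j$ times, set $\gamma_j=n_j/(kp_j)$.
   2. Train on the weighted risk $R_c$ to obtain a circuit $V$. Evaluate $l_j(V)$ for every $j$.
   3. If $R_e(V)\ge\nu$ and $R_c(V)<(1-\epsilon)R_e(V)$, double $w_j$ for each $j$ with $l_j(V)>BNp_jR_e(V)$. Then normalize $w$.
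3. Return the trained circuit with the least $R_e$.

**Theorem 4 (Training on small subsets).** *Let $\mathcal V\subseteq G$ be compact. Suppose the trainer returns $V\in\mathcal V$ with $R_c(V)\le A\min_{\mathcal V}R_c$, where $A\geq1$. For $\epsilon\in(0,1/2]$ and $\nu,\delta\in(0,1)$, there are choices*

$$
T=O\big(h\epsilon^{-2}\log(2N/\delta)\big),\qquad k=O\Big(h\epsilon^{-3}\Big(h+D\log\frac1{\epsilon\nu}+\log\frac{2T}\delta\Big)\Big)
$$

*for which, with probability at least $1-\delta$, Algorithm 1 returns $V$ with*

$$
R_e(V)\le\max\Big\{\nu,\ A\,\frac{1+\epsilon}{1-\epsilon}\min_{\mathcal V}R_e\Big\}.
$$

For a Pauli-generated ansatz and constant $\epsilon$, each training run sees $\tilde O(D^2)$ examples, with logarithmic dependence on $1/\nu$. The full dataset is used only for $\tilde O(DN)$ loss evaluations. One full parameter-shift gradient for $m$ parameters uses $2mN$ evaluations. These counts treat each loss value as exact and do not include measurement shots.

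## 5 Generalization ability of QML models under coreset selection

We now return to the comparison with random sampling raised in Ref. [1].

**Theorem 5 (Generalization on a coreset and on a random subset).**

*(a) Let $\mathcal S$ consist of $N$ independent samples, and let $\epsilon\in(0,1/2]$. With probability at least $1-\delta$, every $\epsilon$-coreset of $\mathcal S$ for $G$ and every $V\in G$ satisfy*

$$
|R(V)-R_c(V)|\le3\epsilon R(V)+C\,\frac{h+D\log N+\log(1/\delta)}{\epsilon N}.
$$

*(b) Let $G$ be the group of an ansatz of rank $r\ge1$, and let $k\ge r$. For every rule that outputs a unitary from $k$ independent samples, there is a realizable distribution on which its expected true risk is at least $r/(8k)$. This holds even if the rule receives exact descriptions of the states.*

The coreset size does not appear in (a), and neither does a covering radius. Take a Pauli-generated ansatz and $\epsilon=1/6$. Theorem 1 gives a coreset of $k=\tilde O(D)$ examples, and every circuit that fits it has true risk $\tilde O(D/N)$. This tends to zero as $N$ grows with $k$ fixed. By (b), a random subset of the same size has worst-case risk at least $r/(8k)$, however large $N$ is.

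Selection must still inspect the $N$ examples, so the saving is in training rather than in data collection. The separation in (b) comes from rare informative inputs. It is consistent with the absence of a gain for the Haar-like inputs used for compiling in Ref. [1].

## 6 Examples

### 6.1 Quantum compiling

The table gives worst-case coreset sizes for constant $\epsilon$. The middle column is the dimension of the linear span of the circuits, which determines the bound from Ref. [9].

| Circuits on $n$ qubits | Linear span | Coreset size |
|---|---|---|
| Single-qubit gates | $4^n$ | $\tilde\Theta(n)$ |
| All $Z$ and $ZZ$ rotations | $2^n$ | $\tilde\Theta(n^2)$ |
| Matchgates | $4^n/2$ | $\Omega(n)$ and $\tilde O(n^2)$ |
| Clifford circuits | $4^n$ | $\tilde\Theta(n^2)$ |
| Universal circuits | $4^n$ | $\Omega(2^n)$ and $O(n2^n)$ |

For Clifford circuits, $\log|G|=O(n^2)$. For the lower bound, take the state with $|{+}{+}\rangle$ on qubits $i,j$ and $|0\rangle$ elsewhere, labelled by itself. The gate $CZ_{ij}$ has nonzero loss on this example alone, so all $\binom n2$ examples must be kept.

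With suitable inputs and measurements, diagonal circuits and matchgates are believed to be hard to sample classically [24, 25]. Small coresets exist for these models nonetheless.

### 6.2 The role of the group

A small number of trainable gates does not suffice. Let $W$ flip the last qubit when the other $n-1$ qubits are zero. Put $V(\theta)=U(\theta)^\dagger WU(\theta)$ with $U(\theta)=\bigotimes_{i<n}e^{-i\theta_iX_i/2}$. Label each state $|x\rangle|0\rangle$ with $x\ne0$ by itself. Then $V(0)$ fits all the data, while $V(\pi x)$ fails on example $x$ alone. This model has $n-1$ parameters and needs all $2^{n-1}-1$ examples.

Some dependence on $\Delta$ is also necessary. Take distinct primes $p_1,\dots,p_s$ and a Hamiltonian $H$ with eigenvalue $0$ on $|0\rangle$ and $\prod_{i\ne j}p_i$ on $|j\rangle$. Label each state $(|0\rangle+|j\rangle)/\sqrt2$ by itself. Then $e^{2\pi iH/p_j}$ fails on example $j$ alone. All $s$ examples are needed although $D=1$.

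### 6.3 Scalar labels and quantum kernels

With scalar labels and squared loss, the linear span cannot be avoided. We record this simple consequence of Ref. [8] for comparison.

**Proposition 1.** *Consider the loss $(\mathrm{tr}[M\rho]-y)^2$ for $M\in\mathcal M$ in either of two settings.*

- *QNN: $\mathcal M=\{V^\dagger M_\star V:V\in\mathcal V\}$ for a fixed observable $M_\star$, and the input states are arbitrary.*
- *Quantum kernel: the inputs come from a fixed set of feature states, and $\mathcal M$ is their real span.*

*If $F$ is the affine dimension of $\mathcal M$ and $\epsilon\in(0,1/2]$, the worst-case coreset size lies between $F$ and $O((F+1)/\epsilon^2)$.*

For single-qubit gates and $M_\star=Z^{\otimes n}$, we have $F=3^n$. The same circuits need only $\tilde O(n)$ examples when the labels are states.

## 7 Discussion

For learning from pairs of states, the DLA decides whether all datasets can be compressed to polynomial size. When they can, the coreset preserves the entire loss landscape in relative error and retains the generalization of the full sample. Theorem 1 uses only an orthogonal group action, so it also applies to inputs entangled with a reference system and to classical alignment problems. It does not cover data re-uploading, where the trainable circuit depends on the example.

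Two questions remain open. First, Theorem 1 is an existence result. Algorithm 1 uses larger subsets, assumes a trainer and controls only its final output, so an efficient construction of near-optimal coresets would be valuable. Second, we have not located every ansatz within the range from $r$ to $D$. Matchgates, for which the answer lies between $n$ and $\tilde O(n^2)$, are the first case to settle.

## A Appendix

We use three known results. Throughout, $\xi$ is a standard Gaussian vector independent of everything else.

**Fact 1 (I-MMSE formula [20]).** *If $Z$ is a bounded random vector and $Y_\beta=Z+\xi/\sqrt\beta$, then*

$$
I(Z;Y_\beta)=\frac12\int_0^\beta\mathbb E\,\|Z-\mathbb E[Z\mid Y_t]\|^2\,dt .
$$

**Fact 2 (Dudley's bound, in the truncated form of [23]).** *Let $W\subset\mathbb R^N$ lie in the Euclidean ball of radius $B$, with Euclidean covering numbers $\mathcal N(W,\alpha)$. For independent uniform signs $\zeta_j$ and $0<\alpha_0\le B$,*

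$$
\mathbb E\sup_{w\in W}\Big|\sum_j\zeta_jw_j\Big|\le C\alpha_0\sqrt N+C\int_{\alpha_0}^{B}\sqrt{\log(2\mathcal N(W,\alpha))}\,d\alpha .
$$

**Fact 3 (Matrix sampling, see [15, Lemma 3.7]).** *Let $A_j$ be positive semidefinite $m\times m$ matrices, $m\ge2$, with sum $A$. If $A_j\preceq\tau_jA$, then there are nonnegative weights, $O(\epsilon^{-2}\log m\sum_j\tau_j)$ of them nonzero, with $(1-\epsilon)A\preceq\sum_j\gamma_jA_j\preceq(1+\epsilon)A$. They are found by independent sampling according to the $\tau_j$.*

### A.1 Geometry of the group

Let $\mathrm{dist}(g,g')$ be the infimum of the operator-norm lengths of paths in $G$ from $g$ to $g'$. It is infinite between different components. This metric is bi-invariant and at least $\|g-g'\|$. Let $B_s$ be its closed ball of radius $s$ about $I$. The ball is compact and invariant under inversion and conjugation, and $B_sB_{s'}\subseteq B_{s+s'}$. Let $\mu$ be the Haar probability measure, and put

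$$
K(s)=c_G(1+2\Delta/s)^D .
$$

**Lemma 1.** *(i) If $s\le1/2$, every $g\in B_s$ equals $e^X$ with $X\in\mathfrak g$ and $\|X\|\le2s$. (ii) The group is covered by at most $K(s)$ left translates of $B_s$. Hence $\mu(B_s)\ge1/K(s)$.*

*Proof.* (i) Join $I$ to $g$ by a path $g(t)$ in $G$ of length less than $1$. The principal logarithm $X(t)$ of $g(t)$ is continuous, and $\|X(t)\|\le\frac\pi2\|g(t)-I\|<\pi$. The set of $t$ with $X(t)\in\mathfrak g$ is closed and contains $0$.

This set is also open. At such a $t$, the eigenvalues of $\mathrm{ad}_{X(t)}$ have modulus less than $2\pi$, so $\exp:\mathfrak g\to G$ is a local diffeomorphism at $X(t)$. Nearby points of the path then have logarithms in $\mathfrak g$ of norm less than $\pi$, and these are principal. Thus the principal logarithm of $g$ lies in $\mathfrak g$ and has norm at most $\pi s/2$.

(ii) The ball of radius $\Delta$ in $\mathfrak g$ has an $s$-net of size at most $(1+2\Delta/s)^D$. By Duhamel's formula, the path $e^{X+t(Y-X)}$ has speed at most $\|Y-X\|$. The exponentials of the net therefore form an $s$-net of the identity component. Translate it to the other components. ∎

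For $s\le1$, Eq. (2) gives

$$
\log K(s)\le Ch+D\log(1/s).\tag{4}
$$

### A.2 Denoising scores

Write $a=(a_1,\dots,a_N)\in E^N$, and let $G$ act on each block. Let $Q_j$ be the projection onto block $j$. Let $P$ be the orthogonal projection onto the tangent space $\mathcal T=\{Xa:X\in\mathfrak g\}$, and set $\lambda_j=\mathrm{tr}(Q_jP)$. Then

$$
\sum_j\lambda_j\le D,\qquad\mathbb E\|Q_jP\xi\|^2=\lambda_j,\qquad\|Q_jPv\|\le\sqrt{\lambda_j}\,\|v\|.\tag{5}
$$

Put $s_0=1/(24\sqrt{D+1})$.

**Lemma 2 (Local denoising).** *For each $\beta>0$ there is an estimator $M$ such that, for all $x\in B_{s_0}$ and all $j$,*

$$
\mathbb E\,\big\|Q_j\big(M(xa+\xi/\sqrt\beta)-xa\big)\big\|^2\le4\lambda_j/\beta .
$$

*Proof.* Let $x,x'\in B_{s_0}$. By Lemma 1, $x'^{-1}x=e^Y$ with $Y\in\mathfrak g$ and $\|Y\|\le4s_0$. Put $\varphi(Y)=\int_0^1e^{tY}dt$, so that $\|\varphi(Y)-I\|\le\|Y\|/2$. Then

$$
v:=xa-x'a=x'\varphi(Y)Ya=Ya+z,\qquad\|Q_jz\|\le3s_0\|Q_jYa\|\ \text{ for all }j .
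$$

Hence $\|z\|\le3s_0\|Ya\|$ and $\|Pv\|\ge\|Ya\|/2$. Since $(I-P)v=(I-P)z$, Eq. (5) gives

$$
\|Q_j(I-P)v\|\le\|Q_jz\|+\sqrt{\lambda_j}\|z\|\le6s_0\sqrt{\lambda_j}\|Ya\|\le12s_0\sqrt{\lambda_j}\|Pv\|.\tag{6}
$$

Given $y=xa+\xi/\sqrt\beta$, choose measurably a minimizer $\hat x\in B_{s_0}$ of $\|P(y-\hat xa)\|$. Then $\|P(\hat xa-xa)\|\le2\|P\xi\|/\sqrt\beta$. Define $M(y)=Py+(I-P)\hat xa$. Its error is

$$
P\xi/\sqrt\beta+(I-P)(\hat xa-xa).
$$

By Eqs. (5) and (6), the mean square error in block $j$ is at most $2\lambda_j/\beta+2(24s_0)^2D\lambda_j/\beta\le4\lambda_j/\beta$. ∎

**Lemma 3 (Global denoising).** *There are numbers $\tau_j\ge\lambda_j$ with $\sum_j\tau_j\le Ch$, and estimators $M_\beta$, such that for all $\beta>0$, $g\in G$ and $j$,*

$$
\mathbb E\,\big\|Q_j\big(M_\beta(ga+\xi/\sqrt\beta)-ga\big)\big\|^2\le\tau_j/\beta .
$$

*Proof.* Let $x$ be Haar distributed, and put $Z=xa$ and $Y_\beta=Z+\xi/\sqrt\beta$. Cover $G$ by at most $K(s_0)$ sets $x_iB_{s_0}$. Let $\iota$ be the first index whose set contains $x$. Define

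$$
m_j(\beta)=\mathbb E\|Q_j(Z-\mathbb E[Z\mid Y_\beta])\|^2,\qquad \bar m_j(\beta)=\mathbb E\|Q_j(Z-\mathbb E[Z\mid Y_\beta,\iota])\|^2 .
$$

Then $m_j\ge\bar m_j$. Given $\iota=i$, we may apply Lemma 2 to $x_i^{-1}Y_\beta$ and multiply the result by $x_i$. Conditional expectation is optimal in each block, so $\bar m_j(\beta)\le4\lambda_j/\beta$.

The variables $\iota$ and $Y_\beta$ are independent given $Z$. Therefore

$$
I(Z;Y_\beta)-I(Z;Y_\beta\mid\iota)=I(\iota;Y_\beta)\le\log K(s_0).
$$

Apply Fact 1 to both terms on the left and let $\beta\to\infty$. The nonnegative numbers $\omega_j=\int_0^\infty(m_j-\bar m_j)\,dt$ then satisfy $\sum_j\omega_j\le2\log K(s_0)$.

Each $m_j$ is nonincreasing, because a noisier observation can be simulated from a cleaner one. Thus

$$
\frac\beta2\,m_j(\beta)\le\int_{\beta/2}^\beta m_j(t)\,dt\le4\lambda_j\log2+\omega_j .
$$

So $\beta m_j(\beta)\le\tau_j:=6\lambda_j+2\omega_j$. Moreover $\sum_j\tau_j\le6D+4\log K(s_0)\le Ch$, since $K(s_0)=c_G(1+48\Delta\sqrt{D+1})^D$.

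Finally, let $M_\beta$ be the posterior mean,

$$
M_\beta(y)=\frac{\int xa\,e^{-\beta\|y-xa\|^2/2}\,d\mu(x)}{\int e^{-\beta\|y-xa\|^2/2}\,d\mu(x)} .
$$

Invariance of $\mu$ gives $M_\beta(gy)=gM_\beta(y)$. The map $g$ commutes with $Q_j$ and preserves the law of $\xi$. The error in block $j$ at the signal $ga$ is therefore independent of $g$, and it equals its average $m_j(\beta)$. ∎

### A.3 From denoising to sensitivity and covering

Let $\mathbb P_z$ be the law of $q$ independent observations $z+\xi/\sqrt\beta$. The second moment of the likelihood ratio $d\mathbb P_z/d\mathbb P_{z'}$ under $\mathbb P_{z'}$ is $e^{q\beta\|z-z'\|^2}$. By Cauchy–Schwarz, every $f\ge0$ satisfies

$$
\mathbb E_zf\le(\mathbb E_{z'}f^2)^{1/2}\,e^{q\beta\|z-z'\|^2/2}.\tag{7}
$$

Write $e_j(g)=\|ga_j-b_j\|$ and $L(g)=\|e(g)\|^2$. Let $g_*$ minimize $L$. Replacing $b$ by $g_*^{-1}b$ only relabels the group elements, so we assume $g_*=I$ and put $L_*=L(I)$.

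Define the length $|g|=\|ga-a\|$. It satisfies

$$
|gg'|\le|g|+|g'|,\qquad|g^{-1}|=|g|,\qquad|g|\le\sqrt{L(g)}+\sqrt{L_*}\le2\sqrt{L(g)} .
$$

Set $\tau_j'=\tau_j+e_j(I)^2/L_*$, omitting the last term if $L_*=0$. Fix $S_0=Ch\ge\max\{h,2\}$ with $\sum_j\tau_j'\le S_0$.

**Lemma 4 (Sensitivity).** *For all $g$ and $j$, we have $e_j(g)^2\le49\,\tau_j'L(g)$.*

*Proof.* Suppose $|g|>0$, and take $q=1$ and $\beta=|g|^{-2}$. By the triangle inequality, Lemma 3 and Eq. (7),

$$
\|ga_j-a_j\|\le\mathbb E_{ga}\|Q_j(M_\beta-ga)\|+\mathbb E_{ga}\|Q_j(M_\beta-a)\|\le(1+\sqrt e)\sqrt{\tau_j/\beta}\le3\sqrt{\tau_j}\,|g| .
$$

The resulting bound is trivial if $|g|=0$. Hence $e_j(g)\le6\sqrt{\tau_jL(g)}+e_j(I)\le7\sqrt{\tau_j'L(g)}$. ∎

For $J\subseteq[N]$ and $u\in\mathbb R^N$, write $\|u\|_J=\max_{j\in J}|u_j|$.

**Lemma 5 (Covering).** *Let $N\ge2$, $\tau>0$ and $\mathcal A\subseteq E^N$. Suppose that for each $\beta>0$ some estimator recovers every $z\in\mathcal A$ from $z+\xi/\sqrt\beta$ with mean square error at most $\tau/\beta$ in each block $j\in J$. Then, for all $b\in E^N$ and $t,\alpha>0$, the set*

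$$
\big\{(\|z_j-b_j\|/t)_j:\ z\in\mathcal A,\ \|z-b\|\le t\big\}
$$

*has an $\alpha$-net in $\|\cdot\|_J$ of size at most $4\exp(C\tau\alpha^{-2}\log N)$.*

*Proof.* Take $\beta=16\tau/(\alpha t)^2$. By Markov's inequality, one observation estimates $\|z_j-b_j\|/t$ within $\alpha/2$ with probability at least $3/4$. Take an odd number $q=O(\log N)$ of observations with $Ne^{-q/8}\le1/2$, and form the coordinatewise median of the estimates. Let $\mathcal E_z$ be the event that this median is within $\alpha/2$ of $(\|z_j-b_j\|/t)_j$ in $\|\cdot\|_J$.

Hoeffding's inequality gives $\mathbb P_z(\mathcal E_z)\ge1/2$. By Eq. (7),

$$
\mathbb P_b(\mathcal E_z)\ge\tfrac14e^{-q\beta t^2}=\tfrac14e^{-16q\tau/\alpha^2}.
$$

Points of the set at distance greater than $\alpha$ give disjoint events. A maximal $\alpha$-separated subset therefore has at most $4e^{16q\tau/\alpha^2}$ points, and it is an $\alpha$-net. ∎

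Lemma 5 treats one scale $t$ of the loss, but a continuous group has infinitely many scales. The next lemma shows that all but a few are described by the tangent space. For $L(g)>0$, define the *scale* of $g$ to be the integer power $t$ of $2$ with $t/4<\|e(g)\|\le t/2$. Note that $|g|\le t$.

**Lemma 6 (Few nonlinear scales).** *Let $N\ge2$. There is a set of $O(h\log^2N)$ exceptional scales with the following property. If the scale of $g$ is not exceptional, then $e(g)/\|e(g)\|$ is within Euclidean distance $1/(2N)$ of $(\|z_j\|)_j$ for some unit vector $z\in\mathcal T$.*

*Proof.* Put $\eta=1/(50N)$ and $\Gamma(t)=\{x\in G:|x|\le t\}$. Call a power $t$ of $2$ exceptional if

$$
2\sqrt{L_*}\le t<\sqrt{L_*}/\eta\qquad\text{or}\qquad\Gamma(t)\not\subseteq\Gamma(\eta t)B_\eta .
$$

The first condition holds for $O(\log N)$ scales.

To count the others, put $\Omega(t)=\Gamma(t)B_{\eta/2}$. Its measure is nondecreasing in $t$ and lies in $[1/K(\eta/2),1]$. Suppose $g\in\Gamma(t)\setminus\Gamma(\eta t)B_\eta$. Then $\Omega(\eta t/2)$ and $g\,\Omega(\eta t/2)$ are disjoint. Otherwise $gxu=x'u'$ for some $x,x'\in\Gamma(\eta t/2)$ and $u,u'\in B_{\eta/2}$, which would give

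$$
g=(x'x^{-1})(xu'u^{-1}x^{-1})\in\Gamma(\eta t)B_\eta .
$$

Both sets lie in $\Omega(2t)$, so $\mu(\Omega(2t))\ge2\mu(\Omega(\eta t/2))$.

Split the scales according to $\log_2t$ modulo $\lceil\log_2(4/\eta)\rceil$. Within one class, the intervals $(\eta t/2,2t]$ are disjoint. Each class thus contains at most $\log_2K(\eta/2)$ scales satisfying the second condition. By Eq. (4), the total is $O(h\log^2N)$.

Now let $g$ have a scale $t$ that is not exceptional. Since $t\ge2\sqrt{L_*}$, we have $\sqrt{L_*}\le\eta t$. By Lemma 1, $g=xe^X$ with $|x|\le\eta t$, $X\in\mathfrak g$ and $\|X\|\le2\eta$. Write

$$
ga-b=xXa+x(\varphi(X)-I)Xa+(xa-a)+(a-b),
$$

and put $v=(\|Xa_j\|)_j$. Since $x$ preserves the norm of each block, $\|e(g)-v\|\le\eta\|v\|+2\eta t$. Together with $\|e(g)\|\le t/2$, this gives $\|v\|\le t$. Hence $\|e(g)-v\|\le3\eta t\le12\eta\|e(g)\|$. In particular $v\ne0$, and the normalized vectors differ by at most $24\eta\le1/(2N)$. Take $z=Xa/\|Xa\|$. ∎

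### A.4 Proof of Theorem 1

Lemma 4 bounds the total sensitivity by $49S_0$. We construct the weights by repeated halving. If $L$ vanishes identically, there is nothing to prove.

**One round.** Suppose $N\ge S_0$. Put $\tau=2S_0/N$ and $J=\{j:\tau_j'\le\tau\}$, so that $|J|\ge N/2$. Let

$$
U=\{e(g)/\|e(g)\|:L(g)>0\}.
$$

We claim that for $\alpha\ge1/N$, the set $U$ is covered by at most

$$
\exp\big(C(1+\tau/\alpha^2)\log N\big)\tag{8}
$$

balls of radius $\alpha$ in $\|\cdot\|_J$.

First fix an exceptional scale $t$. The corresponding points of $U$ have the form $\theta\,e(g)/t$ with $\theta\in[2,4)$. Apply Lemma 5 to the orbit $\mathcal A=Ga$ at radius $\alpha/8$, using Lemma 3. Round $\theta$ to a grid of spacing $\alpha/2$, which has $O(N)$ points. This covers the points of scale $t$ at radius $\alpha$. There are only $N^{O(1)}$ exceptional scales, since $h\le N$.

For all remaining scales, apply Lemma 5 once to $\mathcal A=\mathcal T$, with $b=0$, $t=1$ and radius $\alpha/2$. The estimator is $P$, whose error in block $j\in J$ is $\lambda_j/\beta\le\tau/\beta$. By Lemma 6, the resulting net covers the remaining points of $U$ at radius $\alpha$. This proves (8).

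Let $W=\{(u_j^2)_{j\in J}:u\in U\}$. By Lemma 4, $W$ lies in the Euclidean ball of radius $7\sqrt\tau$. For unit vectors $u,u'$,

$$
\Big(\sum_{j\in J}(u_j^2-u_j'^2)^2\Big)^{1/2}\le2\|u-u'\|_J .
$$

Hence $\mathcal N(W,4\alpha)$ is at most (8). Fact 2 with $\alpha_0=4/N$ yields signs $\zeta_j$ such that

$$
\Big|\sum_{j\in J}\zeta_je_j(g)^2\Big|\le\epsilon(N)L(g)\quad\text{for all }g,\qquad\epsilon(N)=C\sqrt{\frac{h\log^3N}N}.
$$

Reversing all signs if necessary, at least half of them are negative. Give example $j$ weight $1+\zeta_j$ if $j\in J$, and weight $1$ otherwise. At most $3N/4$ examples remain, and the loss changes by a factor within $1\pm\epsilon(N)$.

**Iteration.** A weight $\gamma_j$ can be absorbed by multiplying $a_j$ and $b_j$ by $\sqrt{\gamma_j}$. We may therefore repeat the round while the current size exceeds

$$
N_*=C_1h\epsilon^{-2}\log^3(h/\epsilon).
$$

For a large absolute constant $C_1$ and $N\ge N_*$, we have $\epsilon(N)\le\epsilon(N_*)(N_*/N)^{1/4}$. The sizes decrease geometrically, so the errors sum to at most $C\epsilon(N_*)$. This is at most $\epsilon/2$ when $C_1$ is large enough. The accumulated factor lies in $[1-\epsilon/2,e^{\epsilon/2}]\subseteq[1-\epsilon,1+\epsilon]$. ∎

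### A.5 Proof of Theorem 2

We use a weak form of the known lower bound for sparsifying a complete graph [8, 26], and include its proof.

**Lemma 7.** *Let $v\ge2$, $\epsilon\le1/2$ and $\mathcal Q_\gamma(x)=\sum_{i<j}\gamma_{ij}(x_i-x_j)^2$ on $\mathbb R^v$. If $(1-\epsilon)\mathcal Q_{\mathbf 1}\le\mathcal Q_\gamma\le(1+\epsilon)\mathcal Q_{\mathbf 1}$, then $\gamma$ has $\Omega(\min\{v/\epsilon^2,v^2\})$ nonzero entries.*

*Proof.* Put $p=\binom v2$. The matrix of $\mathcal Q_\gamma-\mathcal Q_{\mathbf 1}$ has rank at most $v-1$ and norm at most $\epsilon v$. Its off-diagonal entries therefore give $\|\gamma-\mathbf 1\|_2^2\le\epsilon^2vp$, so $\|\gamma\|_2\le\sqrt p\,(1+\epsilon\sqrt v)$. Taking traces gives $\|\gamma\|_1\ge p/2$. The support has size at least $\|\gamma\|_1^2/\|\gamma\|_2^2\ge p/(4(1+\epsilon\sqrt v)^2)$. ∎

**Part (a).** Simultaneously diagonalize a maximal abelian subalgebra of $\mathfrak g\subseteq\mathfrak{su}(d)$. Its eigenvalues are linear functionals on an $r$-dimensional space. Their differences from a fixed one span the dual space, because a traceless scalar operator is zero. We can thus choose orthonormal eigenvectors $|0\rangle,\dots,|r\rangle$ such that

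$$
\text{for every }x\in\mathbb R^{r+1}\text{, some }V_x\in G\text{ acts as }|j\rangle\mapsto e^{ix_j}|j\rangle\text{ up to a common phase.}\tag{9}
$$

Take the states $(|i\rangle+|j\rangle)/\sqrt2$ for $i<j$, each labelled by itself. The loss of $V_{tx}$ on this example is $\sin^2(t(x_i-x_j)/2)$. Divide the coreset inequality by $t^2/4$ and let $t\to0$. The weights satisfy the hypothesis of Lemma 7 with $v=r+1$.

**Part (b).** Put $v=D+1$. Each pure state $\chi$ defines a functional $H\mapsto\langle\chi|H|\chi\rangle$ on the space $i\mathfrak g$ of Hermitian generators. These functionals form a compact set. It affinely spans the $D$-dimensional dual space, since a traceless $H$ with constant expectation is zero.

Choose $\chi_0,\dots,\chi_D$ whose functionals span a simplex of maximal volume. By Cramer's rule, the functional of any pure state is an affine combination of these with coefficients in $[-1,1]$.

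For $H\in i\mathfrak g$, let $\bar x$ be the mean of the numbers $\langle\chi_i|H|\chi_i\rangle$, and put $x_i=\langle\chi_i|H|\chi_i\rangle-\bar x$. Every mean-zero $x\in\mathbb R^v$ arises in this way. The coefficient bound gives $\|H-\bar xI\|\le\sqrt v\,\|x\|$. The variance of $H$ in any state is therefore at most $v\|x\|^2$.

Take the states

$$
\psi_{ij}=\big(|0\rangle\chi_i^{\otimes q}+|1\rangle\chi_j^{\otimes q}\big)/\sqrt2,\qquad i<j,
$$

each labelled by itself. The loss of $I_2\otimes(e^{-itH})^{\otimes q}$ is $t^2$ times the variance of its generator, up to $o(t^2)$. In $\psi_{ij}$ this variance is

$$
\frac{q^2}4(x_i-x_j)^2+\frac q2\big(\mathrm{Var}_{\chi_i}H+\mathrm{Var}_{\chi_j}H\big)=\frac{q^2}4\big[(x_i-x_j)^2+z_{ij}\big],\qquad0\le z_{ij}\le\frac{4v}q\|x\|^2 .
$$

Let $\gamma$ be an $\epsilon$-coreset, and let $t\to0$. Recall that $\mathcal Q_{\mathbf 1}(x)=v\|x\|^2$ for mean-zero $x$. The upper coreset inequality gives

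$$
\mathcal Q_\gamma\le(1+\epsilon)(1+2v^2/q)\,\mathcal Q_{\mathbf 1}\le(1+2\epsilon)\,\mathcal Q_{\mathbf 1}.
$$

Taking traces shows $\|\gamma\|_1\le v^2$. The lower coreset inequality then gives

$$
\mathcal Q_\gamma\ge(1-\epsilon-4v^2/q)\,\mathcal Q_{\mathbf 1}\ge(1-2\epsilon)\,\mathcal Q_{\mathbf 1}.
$$

Apply Lemma 7 with accuracy $2\epsilon$. ∎

### A.6 Proof of Theorem 3

For $X\in\mathbb C^{d\times d}$, put $A_j(X)=X\rho_j-\sigma_jX$. For unitary $V$, we have $l_j(V)=\frac12\|A_j(V)\|_2^2$. We bound the total sensitivity of these Hermitian forms over all matrices $X$.

Let $u,v\in\mathbb C^d$ be independent standard complex Gaussian vectors, and set

$$
z_j=u^\dagger A_j(X)v=(X^\dagger u)^\dagger(\rho_jv)-(\sigma_ju)^\dagger(Xv).
$$

For fixed $u,v$, the vector $z\in\mathbb C^N$ depends linearly on the $2d$ entries of $u^\dagger X$ and $Xv$. It therefore lies in a subspace of dimension at most $2d$ that does not depend on $X$. Let $\pi_j(u,v)$ be the diagonal entries of the orthogonal projection onto this subspace. Then $\sum_j\pi_j\le2d$ and $|z_j|\le\sqrt{\pi_j}\,\|z\|$.

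Gaussian moments give $\mathbb E|z_j|^2=\|A_j(X)\|_2^2$ and

$$
\mathbb E|z_j|^4=2\,\mathbb E\|A_j(X)v\|^4\le4\|A_j(X)\|_2^4 .
$$

By Hölder's inequality, $\mathbb E|z_j|\ge\frac12\|A_j(X)\|_2$. Cauchy–Schwarz now yields

$$
\|A_j(X)\|_2^2\le4(\mathbb E|z_j|)^2\le4\,\mathbb E[\pi_j]\sum_i\|A_i(X)\|_2^2 .
$$

The coefficients $4\,\mathbb E\pi_j$ sum to at most $8d$. Apply Fact 3 in dimension $d^2$. The least valid coefficients are generalized eigenvalues, so they can be computed in polynomial time. ∎

### A.7 Proof of Theorem 4

Expanding Eq. (1) shows that each loss is $1$-Lipschitz:

$$
|l_j(V)-l_j(V')|\le\mathrm{dist}(V,V').\tag{10}
$$

Put $\alpha=\epsilon/12$, and fix an $\alpha\nu$-net of $G$ with at most $K(\alpha\nu)$ points.

**Clipped losses are well estimated.** Consider one round and condition on the past. Put $Y_j(V)=l_j(V)/(Np_j)$. Its mean under $p$ is $R_e(V)$, and its sample average is $R_c(V)$.

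For a net point $V'$ with $R'=R_e(V')>0$, let $Z_j=\min\{Y_j(V'),2BR'\}$. Then $Z\ge0$ and $\mathbb E_pZ^2\le2BR'^2$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the Chernoff bound

$$
\mathbb P\big[\text{sample average of }Z<\mathbb E_pZ-\alpha R'\big]\le e^{-k\alpha^2/(4B)} .
$$

By Eq. (4) and the choice of $k$, with probability at least $1-\delta/2$ this event occurs for no net point in any round. Assume so.

Let $V$ satisfy $R_0:=R_e(V)\ge\nu$, and let $V'$ be its nearest net point. Since $Np_j\ge1/2$, Eq. (10) gives $|Y_j(V)-Y_j(V')|\le2\alpha R_0$ and $R_0/2\le R'\le2R_0$. Consequently

$$
R_c(V)\ge\mathbb E_pZ-4\alpha R_0\ge\mathbb E_p\min\{Y(V),BR_0\}-\epsilon R_0/2 .\tag{11}
$$

**There are few updates.** In a round with an update, let $\mathcal O=\{j:Y_j(V)>BR_0\}$ be the set of doubled indices. Markov's inequality gives $w(\mathcal O)\le2p(\mathcal O)\le2/B$. Since $R_c(V)<(1-\epsilon)R_0$, Eq. (11) implies

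$$
\frac1N\sum_{j\in\mathcal O}l_j(V)\ge R_0-\mathbb E_p\min\{Y(V),BR_0\}>\epsilon R_0/2 .
$$

The sensitivities of the examples in $\mathcal O$ thus sum to more than $\epsilon/2$. Let $\pi$ be the fixed distribution proportional to the sensitivities. By Theorem 1, $\pi(\mathcal O)\ge\epsilon/(2S)$. The update lowers the relative entropy $\mathrm{KL}(\pi\|w)$ by

$$
\pi(\mathcal O)\log2-\log(1+w(\mathcal O))\ge\frac{\epsilon\log2}{2S}-\frac\epsilon{8S}\ge\frac\epsilon{5S}.
$$

This relative entropy is nonnegative and initially at most $\log N$. There are therefore at most $T_0=5S\epsilon^{-1}\log N$ updates.

**Some round succeeds.** Let $V_*$ minimize $R_e$ on $\mathcal V$. Conditionally on the past, $R_c(V_*)$ has mean $R_e(V_*)$. By Markov's inequality, $R_c(V_*)\le(1+\epsilon)R_e(V_*)$ with conditional probability at least $\epsilon/(1+\epsilon)$. For the stated $T$, a Chernoff bound shows that this happens in more than $T_0$ rounds with probability at least $1-\delta/2$.

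One of these rounds has no update. In that round, either $R_e(V)<\nu$ or

$$
(1-\epsilon)R_e(V)\le R_c(V)\le A\,R_c(V_*)\le A(1+\epsilon)R_e(V_*).\qquad∎
$$

### A.8 Proof of Theorem 5

**Part (a).** Put $\Lambda=1+\log(2K(1/N)/\delta)$. Since the loss lies in $[0,1]$, its variance is at most its mean. Bernstein's inequality on a $1/N$-net, followed by Eq. (10), shows that with probability at least $1-\delta$,

$$
|R(V)-R_e(V)|\le\epsilon R(V)+\frac{C\Lambda}{\epsilon N}\qquad\text{for all }V\in G .
$$

For any $\epsilon$-coreset,

$$
|R-R_c|\le|R-R_e|+\epsilon R_e\le(1+\epsilon)|R-R_e|+\epsilon R .
$$

Combine the two bounds and estimate $\Lambda$ by Eq. (4).

**Part (b).** Use the vectors of (9). Draw independent uniform signs $\zeta_1,\dots,\zeta_r$. Let the target fix $|0\rangle$ and multiply $|j\rangle$ by $\zeta_j$, up to a common phase. The input is $(|0\rangle+|j\rangle)/\sqrt2$ with probability $1/(2k)$ for each $j$, and $|0\rangle$ otherwise.

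Input $j$ is absent from the sample with probability $(1-1/(2k))^k\ge1/2$. In that case the sample is independent of $\zeta_j$. The two possible labels of input $j$ are orthogonal, so any prediction has mean infidelity at least $1/2$. The expected risk, averaged over the signs, is thus at least

$$
r\cdot\frac1{2k}\cdot\frac12\cdot\frac12=\frac r{8k}.
$$

Some choice of signs attains this average. ∎

### A.9 Proof of Proposition 1

As $M$ varies, the residual vectors $(\mathrm{tr}[M\rho_j]-y_j)_j$ lie in a subspace of $\mathbb R^N$ of dimension at most $F+1$. By Ref. [8], the squared Euclidean norm on such a subspace is preserved within $1\pm\epsilon$ by $O((F+1)/\epsilon^2)$ weighted coordinates. This proves the upper bound.

For the QNN lower bound, choose affinely independent $M_0,\dots,M_F\in\mathcal M$. The differences $M_i-M_0$ are traceless, so their span contains traceless Hermitian operators $A_j$ with $\mathrm{tr}[(M_i-M_0)A_j]=\delta_{ij}$. For small $t>0$, each $\rho_j=I/d+tA_j$ is a state. Give it the label $\mathrm{tr}[M_0\rho_j]$. Then $M_i$ has nonzero loss on example $i$ alone, so all $F$ examples are needed.

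For the kernel lower bound, take $F$ linearly independent feature states with label $0$. Each element of the dual basis in $\mathcal M$ has nonzero loss on exactly one of them. ∎
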